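# Adaptive Backstepping Control with One Integrator per Unknown Parameter: Nonlinear Parameterizations, Lower Bounds, and the Bicopter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many integrators exact adaptive tracking requires. The plant is a smooth pure-feedback system that satisfies a known-sign condition and depends in an arbitrary smooth way on $p$ unknown parameters, for which no bound is known. We construct a locally Lipschitz time-invariant state-feedback controller with $p$ states, and a $C^\infty$ one with $p+1$ states. Both drive the tracking error to zero from every initial state, for every bounded reference with bounded derivatives, without any excitation assumption.

Conversely, suppose that some periodic reference demands an input that depends nondegenerately on the parameters and a plant state that does not depend on them. Then a controller of order $q\ge1$ with an $\alpha$-Hölder control law exists if and only if countably many $\alpha$-Hölder images of a $q$-cube cover the parameter set. For a parameter set with interior, the minimal Lipschitz order is thus exactly $p$. The general construction is an existence result and gives no convergence rate. For a bicopter with unknown mass and inertia, and references whose downward acceleration stays below gravity by a known margin, the minimal order is two, and an explicit smooth controller attains it.

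**keywords:** adaptive backstepping control, nonlinear parameterization, overparameterization, minimal order, bicopter.

## I. INTRODUCTION

Adaptive controllers are used in vehicles and robots whose mass, inertia, friction, or aerodynamic coefficients are unknown. Every parameter estimate costs an integrator, and a design often uses more integrators than there are unknowns. For example, the bicopter controller of Portella Delgado and Goel [1] has three estimates for the mass, one for the inertia, and two integrators of dynamic extension.

Reducing this number has been a goal since the beginning of adaptive backstepping. The original design [2] estimates the parameters again at every step, and its guarantees for pure-feedback systems are in general regional. Tuning functions [3], [4] need only $p$ estimates for a strict-feedback system with known control gains and $p$ linearly entering parameters. This order is customarily called minimal, but we know of no proof that covers controllers not built from estimates. The closest lower bounds come from the internal model principle of output regulation [5]–[7].

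When the parameters enter nonlinearly, even the existence of a regular controller of finite order is unclear. Estimation-based designs assume convexity or monotonicity in the parameters [8]–[10]. Domination with one adaptive gain gives regulation to a known equilibrium [11] or to a residual set [12]. Exact tracking can be obtained with a discontinuous update law [13] or with a funnel that shrinks to zero [14], but neither controller is Lipschitz uniformly in time. The regulator of [15] allows general nonlinear uncertainty in a compact set, but it is only continuous and needs a known exosystem for the reference. Dense searches [16], [17] find an open set of acceptable parameter values, whereas exact tracking may hold at a single value only.

This paper proves the following three results.

1. Every smooth pure-feedback system with $p$ unknown parameters that satisfies the sign condition (2) admits a globally convergent tracking controller that is locally Lipschitz and has order $p$. It also admits one that is $C^\infty$ and has order $p+1$, and one that is Hölder continuous and has order one (Theorem 1). To our knowledge, no time-invariant Lipschitz controller of any finite order was known for this class.
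2. If the parameters are essential in the sense of Section IV, then the Lipschitz order $p$ cannot be reduced. More generally, the minimal order is determined by a covering property of the parameter set (Theorem 2 and Corollary 1).
3. For the bicopter, with references whose downward acceleration stays below gravity by a known margin, two integrators are necessary and sufficient among locally Lipschitz controllers (Theorem 3).

The main new ingredient is an update law that searches along a space-filling curve and stops without a dead zone. Several other ingredients are borrowed. The feedback law is a modular nonlinear-damping design [4] combined with the parameter separation of [11]. The use of a search goes back to Mårtensson [16], and the invariant cone in the proof is in the spirit of the nonuniform small-gain argument of [17]. The function that orders the search is modeled on the inner sums of Kolmogorov [18], and the search curve has positive volume, like that of Osgood [19]. The lower bound uses the limit-set viewpoint of [6].

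Section II states the problem. Section III constructs the controller and proves convergence. Section IV proves the lower bound, and Section V treats the bicopter. Section VI lists the questions that remain open.

## II. Problem formulation

Consider the pure-feedback system
$$
\dot x_i=f_i(x_1,\dots,x_{i+1},\theta),\qquad i=1,\dots,n, \tag{1}
$$
where $x_i\in\mathbb R^d$ and $x_{n+1}\triangleq u$ is the input. The constant $\theta$ is an unknown element of a set $\Theta\subseteq\mathbb R^p$, which may be all of $\mathbb R^p$. The functions $f_i$ are known and smooth, that is, $C^\infty$, for all states and all $\theta\in\mathbb R^p$. A positive parameter, such as a mass, is represented by its logarithm.

The only structural assumption is the *sign condition*. It requires continuous positive functions $\sigma_i$ such that
$$
a^{\rm T}\frac{\partial f_i}{\partial x_{i+1}}\,a\ \ge\ \sigma_i(x_1,\dots,x_i,\theta)\,|a|^2\qquad\text{for all }a\in\mathbb R^d. \tag{2}
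$$
If $f_i$ is affine in $x_{i+1}$ with input map $g_i$, then (2) says only that $g_i+g_i^{\rm T}$ is positive definite. In general, (2) makes $x_{i+1}\mapsto f_i$ strongly monotone. This map is therefore a diffeomorphism of $\mathbb R^d$, and its inverse is smooth in all arguments.

Fix $N\ge n$. A *reference* is a smooth function $y_{\rm d}$ for which $\bar y\triangleq(y_{\rm d},\dots,y_{\rm d}^{(N)})$ is bounded. The tracking error is $e\triangleq x_1-y_{\rm d}$. A *controller of order $q$ and class $\alpha\in(0,1]$* has the form
$$
u=k(x,\bar y,z),\qquad \dot z=h(x,\bar y,z),\qquad z\in\mathbb R^q, \tag{3}
$$
where $h$ is locally Lipschitz and $k$ is locally $\alpha$-Hölder. Class $1$ thus consists of all locally Lipschitz controllers. Note that $z$ need not be a parameter estimate.

The controller *solves the tracking problem on $\Theta$* if, for every $\theta\in\Theta$ and every reference, every maximal solution of (1), (3) is defined and bounded on $[0,\infty)$ and satisfies $e(t)\to0$.

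We call $\Theta$ *$(q,\alpha)$-coverable* if it is contained in the union of the images of countably many $\alpha$-Hölder maps $[0,1]^q\to\mathbb R^p$. We will use the fact that an $\alpha$-Hölder map on a subset of $\mathbb R^q$ has an $\alpha$-Hölder extension to $\mathbb R^q$ [20].

**Lemma 1.** *If $\Theta$ has nonempty interior and is $(q,\alpha)$-coverable, then $q\ge\alpha p$. Conversely, $\mathbb R^p$ is $(q,\alpha)$-coverable if $q>\alpha p$, or if $q=\alpha p$ and $1/\alpha$ is an integer.*

*Proof.* A $(q,\alpha)$-coverable set has Hausdorff dimension at most $q/\alpha$, which proves the first claim. For the converse, it suffices to cover $[0,1]^p$.

If $1/\alpha$ is an integer, there is an $\alpha$-Hölder Peano curve onto $[0,1]^{1/\alpha}$ [21]. The product of $q=\alpha p$ such curves covers $[0,1]^p$.

If $q>\alpha p$, then $c\triangleq2^{-q/\alpha}<2^{-p}$, so there is a self-similar Cantor set $E\subset[0,1]$ with $2^p$ disjoint pieces of ratio $c$. The set $E^q$ has $2^{pq}$ disjoint pieces of ratio $c$, and $[0,1]^p$ consists of $2^{pq}$ cubes of side $c^\alpha$. Matching pieces to cubes at every scale gives an $\alpha$-Hölder surjection $E^q\to[0,1]^p$, which extends to $[0,1]^q$. ∎

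## III. Adaptive Backstepping Control

This section first designs a feedback law that tolerates a wrong estimate $\hat\theta$. It then constructs the estimate and its update law, neither of which depends on the functions $f_i$.

### A. $e_1,\dots,e_n$ stabilization

Define $\zeta_i\triangleq(x_1,\dots,x_i,y_{\rm d},\dots,y_{\rm d}^{(i)},\hat\theta)$, and write $f_i(a)$ for $f_i(x_1,\dots,x_i,a,\theta)$. Starting from $\xi_1\triangleq y_{\rm d}$, we construct smooth virtual controls $\xi_{i+1}(\zeta_i)$ and set $e_i\triangleq x_i-\xi_i$. Note that $e_1=e$.

Suppose that $\xi_i$ has been constructed. There are smooth functions $\eta_i(\zeta_i,\theta)$ and $G_{i-1}(\zeta_i,\theta)$ such that, along (1),
$$
\dot\xi_i=\eta_i+\frac{\partial\xi_i}{\partial\hat\theta}\dot{\hat\theta},\qquad
f_{i-1}(x_i)-f_{i-1}(\xi_i)=G_{i-1}e_i .
$$
Here and below, terms with index $0$ are absent. Let $\beta_i(\zeta_i,\theta)$ be the unique solution of
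$$
f_i(\beta_i)=\eta_i-e_i-G_{i-1}^{\rm T}e_{i-1}, \tag{4}
$$
which is smooth by (2), and define $\hat\beta_i\triangleq\beta_i(\zeta_i,\hat\theta)$.

The three quantities
$$
\frac1{\sigma_i},\qquad
\frac{|f_i(\hat\beta_i)-f_i(\beta_i)|}{\min\{1,|\hat\theta-\theta|\}},\qquad
\Big|\frac{\partial\xi_i}{\partial\hat\theta}\Big|\,\big(1+|f_1(x_2)-\dot y_{\rm d}|\big) \tag{5}
$$
are locally bounded functions of $(\zeta_i,\theta)$. The second is taken to be zero at $\hat\theta=\theta$, and the third is zero for $i=1$.

Let $\Lambda(R)$ be one plus their supremum over $|\zeta_i|,|\theta|\le R$. Each quantity is then at most $\Lambda(|\theta|)\Lambda(|\zeta_i|)$. Hence each is at most $c_i\rho_i$, where $c_i\triangleq\Lambda(|\theta|)$ and $\rho_i(\zeta_i)$ is a known smooth majorant of $\Lambda(|\zeta_i|)$. Define
$$
\xi_{i+1}\triangleq\hat\beta_i-\rho_i^3e_i,\qquad u=\xi_{n+1}. \tag{6}
$$
Note that (6) is smooth for every $\hat\theta\in\mathbb R^p$.

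**Lemma 2.** *Define*
$$
W\triangleq\sum_{i=1}^n|e_i|^2,\qquad
D\triangleq\min\{1,|\hat\theta-\theta|\}+\frac{|\dot{\hat\theta}|}{1+|\dot e|}.
$$
*For every $\theta$ there is $C>0$ such that, for every differentiable $\hat\theta(t)$, the solutions of (1), (6) satisfy*
$$
\dot W\le-2W+CD^2. \tag{7}
$$

*Proof.* With $e_{n+1}=0$, it follows from (4) that
$$
\dot e_i=-e_i-G_{i-1}^{\rm T}e_{i-1}+G_ie_{i+1}
+[f_i(\xi_{i+1})-f_i(\hat\beta_i)]+[f_i(\hat\beta_i)-f_i(\beta_i)]-\frac{\partial\xi_i}{\partial\hat\theta}\dot{\hat\theta}.
$$
The terms containing $G_i$ cancel in $\dot W$. By (2) and (6), the inner product of $e_i$ with the first bracket is at most $-\sigma_i\rho_i^3|e_i|^2$. Using the bound $c_i\rho_i$ on (5) yields
$$
\tfrac12\dot W\le-W+\sum_i\big(-c_i^{-1}\rho_i^2|e_i|^2+c_i\rho_i|e_i|D\big)\le-W+\tfrac14\sum_ic_i^3D^2 .\qquad∎
$$

### B. Search curve

The controller state will move near a curve $\Gamma$ along which every admissible parameter value recurs. A function $s$ records the progress along $\Gamma$, and a map $\Pi$ reads out the parameter value. To avoid spending a separate integrator on $s$, both must be encoded in the same $q$ coordinates.

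A *search structure of class $\alpha$ on $\mathbb R^q$* consists of a nonzero vector $v\in\mathbb R^q$, a smooth function $s:\mathbb R^q\to\mathbb R$, a continuous curve $\gamma:\mathbb R\to\mathbb R^q$, and a locally $\alpha$-Hölder map $\Pi:\mathbb R^q\to\mathbb R^p$. Let $Q$ be the orthogonal projection onto $v^\perp$, and let $\Gamma\triangleq\gamma(\mathbb R)$. We require the following properties.

- **(S1)** The map $z\mapsto(s(z),Qz)$ is a homeomorphism onto $\mathbb R\times v^\perp$, and $s(\gamma(\tau))=\tau$ for all $\tau$.
- **(S2)** $v^{\rm T}\nabla s\ge0$ everywhere, and $v^{\rm T}\nabla s>0$ outside $\Gamma$.
- **(S3)** For each $\theta\in\Theta$ there is $H>0$ such that points $z^*\in\Gamma$ with arbitrarily large $s(z^*)$ satisfy
$$
\min\{1,|\Pi(z)-\theta|\}\le H|z-z^*|^\alpha\quad\text{for all }z\in\mathbb R^q .
$$

Note that $\Gamma=\{z:z=\gamma(s(z))\}$ is closed.

**Lemma 3.** *(i) If $q\ge1$ and $\Theta$ is $(q,\alpha)$-coverable, then there is a search structure of class $\alpha$ on $\mathbb R^q$. (ii) For $\Theta=\mathbb R^p$, there is a search structure of class $1$ on $\mathbb R^{p+1}$ with linear $\Pi$.*

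*Proof.* For (ii), concatenate Peano curves to obtain a continuous $P:\mathbb R\to\mathbb R^p$ that takes every value at arbitrarily large arguments. Write $z=(\tau,\vartheta)$, and take $v=(1,0)$, $s(z)=\tau$, $\Pi(z)=\vartheta$, and $\gamma(\tau)=(\tau,P(\tau))$.

For (i), let $E\subset[0,1]$ be a Cantor set of positive measure that contains $0$ and $1$, and let $K\triangleq\bigcup_{j\ge0}(E+2j)$. A *gap* is a bounded component of $\mathbb R\setminus K$. We call the gaps $(2j+1,2j+2)$ long and the others short.

*Construction of $s$.* For each gap $I$, choose a smooth $b_I\ge0$ that is positive exactly on $I$ and has integral one. Choose also a smooth $b_-\ge0$ that is positive exactly on $(-\infty,0)$ and has infinite integral.

Assign distinct integers $\nu(i,I)$ to the pairs consisting of an index $i\in\{1,\dots,q\}$ and a gap $I$. Take them positive for long gaps. For short gaps, take them negative and decreasing so fast that $\sum3^{\nu(i,I)}b_I$ converges uniformly with all derivatives. Define
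$$
\psi_i(t)\triangleq\int_0^t\Big(b_-+\sum_I3^{\nu(i,I)}b_I\Big),\qquad
s(z)\triangleq\sum_{i=1}^q\psi_i(z_i),\qquad v\triangleq[1\ \cdots\ 1]^{\rm T}.
$$
The derivative $\psi_i'$ vanishes exactly on the nowhere dense set $K$, and $\psi_i$ is a smooth increasing bijection of $\mathbb R$. Thus $s$ maps each line parallel to $v$ bijectively onto $\mathbb R$. The map $(s,Q)$ is therefore a continuous bijection, and it is a homeomorphism by invariance of domain. Moreover, $v^{\rm T}\nabla s\ge0$, with equality exactly on $K^q$.

*Construction of $\gamma$.* For $z\in K^q$, the number $s(z)$ is the sum of $3^{\nu(i,I)}$ over the pairs for which $I$ lies to the left of $z_i$. A ternary expansion with digits $0$ and $1$ is unique, so $s(z)$ determines this set of pairs. Any two points of $K$ are separated by a gap, so $s$ is injective on $K^q$.

Since $s(z)\to\infty$ as $|z|\to\infty$ in $K^q$, the restriction $s|_{K^q}$ is a homeomorphism onto a closed subset of $\mathbb R$. Extend $Q\circ(s|_{K^q})^{-1}$ to a continuous map $P:\mathbb R\to v^\perp$, and let $\gamma(\tau)$ be the point with coordinates $(\tau,P(\tau))$. Then $K^q\subset\Gamma$, and (S1) and (S2) hold.

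*Construction of $\Pi$.* The function $\ell(t)\triangleq\operatorname{meas}(E\cap(-\infty,t])/\operatorname{meas}(E)$ is Lipschitz and maps $E$ onto $[0,1]$. Let $L(z)\triangleq(\ell(z_1),\dots,\ell(z_q))$.

List the Hölder maps that cover $\Theta$ as $\Psi_0,\Psi_1,\dots$, with each map repeated infinitely often. Let $\chi$ be smooth, equal to one on $[-\frac14,\frac54]^q$, and supported in $(-\frac12,\frac32)^q$. Define
$$
\Pi(z)\triangleq\sum_{j\ge0}\chi(z-2jv)\,\Psi_j(L(z-2jv)).
$$
The sum is locally finite with disjoint supports, so $\Pi$ is locally $\alpha$-Hölder.

Each $\theta\in\Theta$ equals $\Psi(L(a))$ for some listed map $\Psi$ and some $a\in E^q$. For every $j$ with $\Psi_j=\Psi$, the point $z^*=a+2jv$ lies in $\Gamma$. For $|z-z^*|\le\frac14$, the inequality in (S3) holds with the Hölder constant of $\Psi\circ L$. For all other $z$, it holds with the constant $4$. Neither constant depends on $j$. ∎

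### C. Parameter estimate

Fix a search structure and define
$$
\delta(z)\triangleq\frac1{1+\exp s(z)},\qquad \varepsilon\triangleq\min\{1,|e|\}.
$$
Lemma 2 requires a differentiable estimate, so we smooth $\Pi$ on a scale that vanishes with $e$. Let $\varphi$ be a smooth even probability density supported in the unit ball, and define
$$
\hat\theta=\hat\Pi(z,e)\triangleq\int\Pi(z+\omega a)\varphi(a)\,{\rm d}a,\qquad
\omega\triangleq\omega_0(z)\exp(-|e|^{-2}). \tag{8}
$$
Here $\omega=0$ at $e=0$, and the smooth function $\omega_0:\mathbb R^q\to(0,1]$ is chosen next. The map $\hat\Pi$ is locally $\alpha$-Hölder, and it is smooth where $e\ne0$. If $\Pi$ is linear, then $\hat\Pi=\Pi$.

Let $H(z)$ be the Hölder constant of $\Pi$ on the unit ball about $z$, which is locally bounded in $z$. The integral in (8) differs from $\Pi(z)$ by at most $H(z)\omega^\alpha$. Its derivative with respect to $\omega$ is at most a constant times $H(z)\omega^{\alpha-1}$. Hence, for $e\neq0$ and a constant $c$,
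$$
|\hat\Pi-\Pi|+|\partial_e\hat\Pi|\le c\,H(z)\,\omega_0(z)^\alpha\,(1+|e|^{-3})\exp(-\alpha|e|^{-2}).
$$
We can therefore choose $\omega_0$ so small that
$$
|\hat\Pi-\Pi|+|\partial_e\hat\Pi|\le\delta\varepsilon^2 . \tag{9}
$$

### D. Update law

The update law combines two motions. The first pulls $z$ toward $\Gamma$ without changing $s$. The second increases $s$, but only when the offset from $\Gamma$ is small compared with the tracking error.

Define $w_0(z)\triangleq Q(\gamma(s(z))-z)$. By (S1), $w_0$ vanishes exactly on $\Gamma$. Choose a smooth $w:\mathbb R^q\setminus\Gamma\to v^\perp$ with $|w-w_0|\le\frac12|w_0|$, and define
$$
Y\triangleq w-\frac{w^{\rm T}\nabla s}{v^{\rm T}\nabla s}\,v .
$$
By (S2), $Y$ is smooth outside $\Gamma$. It satisfies $Y^{\rm T}\nabla s=0$ and $QY=w\ne0$. The two motions act on the open sets
$$
\mathcal O_1\triangleq\{(z,e):z\notin\Gamma,\ e\ne0\},\qquad
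\mathcal O_2\triangleq\{(z,e):|z-\gamma(s(z))|<\delta\varepsilon^{1/\alpha}\}.
$$

We use the following standard fact. Let $X$ be a smooth map on an open set $\mathcal O$, and let $b$ be continuous and positive on $\mathcal O$. Then there is a smooth $\mu>0$ on $\mathcal O$ such that $\mu|X|\le b$ and the extension of $\mu X$ by zero is smooth. Indeed, take a locally finite partition of unity $\{\chi_j\}$ with compact supports in $\mathcal O$. Set $\mu=\sum a_j\chi_j$, where $a_j>0$ is so small that $a_j|X|\le b$ on the support of $\chi_j$ and $\|a_j\chi_jX\|_{C^j}\le2^{-j}$.

Apply this fact to $Y$ on $\mathcal O_1$ and to $v$ on $\mathcal O_2$, with $b=\frac12\delta\varepsilon^{1/\alpha}/(1+|\partial_z\hat\Pi|)$. This yields the smooth update law
$$
\dot z=h(z,e)\triangleq\mu(z,e)\,Y(z)+\lambda(z,e)\,v, \tag{10}
$$
where $\mu$ is positive on $\mathcal O_1$, $\lambda$ is positive on $\mathcal O_2$, and each is zero elsewhere. For $e\ne0$,
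$$
(1+|\partial_z\hat\Pi|)\,|h|\le\delta\varepsilon^{1/\alpha}. \tag{11}
$$
Along solutions,
$$
\dot s=\lambda\,v^{\rm T}\nabla s\ge0,\qquad Q\dot z=\mu w . \tag{12}
$$
Finally,
$$
h(z,e)=0\quad\text{if and only if}\quad e=0. \tag{13}
$$
To see this, let $e\ne0$. If $z\notin\Gamma$, then $Qh=\mu w\ne0$. If $z\in\Gamma$, then $h=\lambda v\ne0$.

### E. Convergence analysis

**Theorem 1.** *Consider the system (1) with the sign condition (2).*

*(i) If $q\ge1$ and $\Theta$ is $(q,\alpha)$-coverable, then the controller (6), (8), (10), which has order $q$ and class $\alpha$, solves the tracking problem on $\Theta$. In particular, the problem on $\mathbb R^p$ is solved by a locally Lipschitz controller of order $p$, and by a controller of class $1/p$ and order one.*

*(ii) The problem on $\mathbb R^p$ is solved by a $C^\infty$ controller of order $p+1$.*

*In each case, $z(t)$ converges.*

*Proof.* Use the corresponding search structure of Lemma 3. In case (ii), $\alpha=1$ and $\hat\Pi$ is linear, so the controller is smooth. The special cases in (i) follow from Lemma 1. Fix $\theta\in\Theta$, a reference, and a maximal solution.

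*Step 1: the solution is global and $W$ is bounded.* At times when $e\ne0$, (9) and (11) give
$$
|\dot{\hat\theta}|\le\delta\varepsilon\,(1+|\dot e|). \tag{14}
$$
Now suppose that $e(t')=0$. Then $e(t)=O(|t-t'|)$, and (11) gives $z(t)-z(t')=O(|t-t'|^{1+1/\alpha})$. By (9) and the Hölder continuity of $\Pi$, it follows that $\hat\theta(t)-\hat\theta(t')=O(|t-t'|^{1+\alpha})$. Thus $\hat\theta$ is differentiable at all times, and (14) always holds.

Combining (9) and (14) yields
$$
D\le\min\{1,|\Pi(z)-\theta|\}+2\delta\varepsilon\le3 . \tag{15}
$$
By (7), $W$ is bounded by a constant $\bar W$. Since $x_i=e_i+\xi_i(\zeta_{i-1})$, induction on $i$ shows that $x$ and $u$ are bounded on every interval on which $z$ is bounded. Since $|\dot z|\le1$, the solution exists on $[0,\infty)$.

*Step 2: $s$ is bounded.* Suppose not. Then $s\to\infty$ by (12), and $\delta\to0$. With $H$ from (S3), define $B\triangleq1+\bar W+4CH^2$. Choose $t_0$ such that, for all $t\ge t_0$,
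$$
8C\delta^2\le1,\qquad \delta B^{1/(2\alpha)}\le\tfrac14 .
$$
Next, choose $z^*$ as in (S3) with $s(z^*)>s(z(t_0))$ and $|z^*-z(t_0)|\ge1$. Let $R\triangleq|z-z^*|$. It follows from (15) and $\varepsilon^2\le W$ that $D^2\le2H^2R^{2\alpha}+8\delta^2W$. Hence, for $t\ge t_0$,
$$
\dot W\le-W+2CH^2R^{2\alpha}. \tag{16}
$$

We claim that $W<BR^{2\alpha}$ for all $t\ge t_0$. This holds at $t_0$. Suppose that $t_1$ is the first time at which equality holds. On $[t_0,t_1]$,
$$
|\dot z|\le\delta\varepsilon^{1/\alpha}\le\delta W^{1/(2\alpha)}\le\tfrac14R . \tag{17}
$$
Therefore $R(t)\ge\exp(-(t-t_0)/4)>0$ and $\frac{\rm d}{{\rm d}t}R^{2\alpha}\ge-\frac12R^{2\alpha}$ on this interval. At $t_1$, (16) then yields
$$
\frac{\rm d}{{\rm d}t}\big(W-BR^{2\alpha}\big)\le\big(2CH^2-\tfrac12B\big)R^{2\alpha}<0 .
$$
This is impossible for a function that reaches zero from below, which proves the claim. Consequently, (17) and $R>0$ hold for all $t\ge t_0$.

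Since $s\to\infty$, there is a first time $t_2>t_0$ at which $s(z)=s(z^*)$. At this time $\gamma(s(z))=z^*$, and (17) gives
$$
|z-\gamma(s(z))|=R>\delta\varepsilon^{1/\alpha}.
$$
By continuity, $(z,e)\notin\mathcal O_2$ for all $t$ near $t_2$. It follows from (12) that $s$ is constant near $t_2$, which contradicts the definition of $t_2$. Thus $s$ converges to a finite limit $s_\infty$.

*Step 3: $z$ converges.* Define $a\triangleq Qz-Q\gamma(s_\infty)$. Then $\dot a=\mu w$ and $w_0+a\to0$. Let $c>0$, and consider times so large that $|w_0+a|\le c/4$. Whenever $|a|\ge c$, we have $z\notin\Gamma$ and
$$
|w+a|\le\tfrac12|w_0|+\tfrac14c\le\tfrac78|a| .
$$
Hence $a^{\rm T}w\le-\frac18|a|^2$ and $|w|\le2|a|$, so that
$$
\frac{\rm d}{{\rm d}t}|a|\le-\tfrac1{16}|\dot a| . \tag{18}
$$
If $\liminf|a|=0$, then (18) shows that eventually $|a|\le c$. Since $c$ is arbitrary, $a\to0$. Otherwise, (18) holds for all large $t$, so $\dot a$ is integrable. In both cases $Qz$ converges, and $z$ converges by (S1).

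*Step 4: $e\to0$.* Since $z$ is bounded, Step 1 shows that $x$, $u$, and $\dot e$ are bounded. Thus $\dot z=h(z,e)$ is uniformly continuous, and Barbalat's lemma gives $h(z,e)\to0$. By (13), every limit point of $e(t)$ is zero. ∎

**Remark 1.** Step 2 explains why no dead zone is needed. Near $z^*$, the tracking error is bounded by a constant times $|z-z^*|^\alpha$. The error is therefore too small to let $z$ advance past $z^*$ at any positive offset, and $z$ cannot reach $z^*$ in finite time.

**Remark 2.** The limit of $\hat\theta$ need not equal $\theta$. Theorem 1 asserts boundedness and convergence. It does not assert Lyapunov stability, a convergence rate, or robustness to noise. Like the controller of [16], the search settles what is possible and is not proposed for implementation.

## IV. Minimal Order

Let $y_{\rm d}$ be a reference with period $T$. By (2), the identity $x_1\equiv y_{\rm d}$ determines $x_2,\dots,x_n$ and $u$ uniquely. Denote the resulting state and input by $x_\theta(t)$ and $u_\theta(t)$. Both are smooth in $(t,\theta)$.

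We call the parameters *essential on $\Theta$ with index $j\in\{1,\dots,n\}$* if some periodic reference has the following properties.

- **(E1)** The first $j$ blocks of $x_\theta(\cdot)$ and the whole vector $x_\theta(0)$ do not depend on $\theta$.
- **(E2)** The functions $f_{j+1},\dots,f_n$ do not depend on $\theta$.
- **(E3)** For every $\theta\in\Theta$, the functions $\partial u_\theta/\partial\theta_1,\dots,\partial u_\theta/\partial\theta_p$ are linearly independent on $[0,T]$.

If $\theta$ enters only $f_n$, as in a fully actuated mechanical system, then (E1) and (E2) hold automatically with $j=n$. Condition (E3) says that no parameter is redundant.

**Theorem 2.** *Let the parameters be essential on $\Theta$ with index $j$. Consider a controller of order $q$ and class $\alpha$, where $\alpha=1$ if $j<n$. Suppose that, for the reference in (E1)–(E3) and each $\theta\in\Theta$, the closed loop has at least one bounded solution with $e\to0$. Then $\Theta$ is $(q,\alpha)$-coverable.*

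*Proof.* Fix $\theta$ and such a solution. Its translates by multiples of $T$ solve the same equations, and they are bounded and equicontinuous. A subsequence therefore converges uniformly on $[0,T]$ to a solution with $e\equiv0$. This solution has plant state $x_\theta$ and input $u_\theta$. Denote its controller state by $z_\theta$.

By (E3), at each point of $\Theta$ there are $p$ scalar samples of $u_\theta$ whose Jacobian with respect to $\theta$ is nonsingular. On a small ball about this point,
$$
|\theta-\theta'|\le c\max_{[0,T]}|u_\theta-u_{\theta'}| . \tag{19}
$$
We can thus split $\Theta$ into countably many bounded pieces, on each of which (19) holds and the functions $z_\theta$ are uniformly bounded.

Consider one piece. By (E1) and (E2), the vector $(x_{j+1},\dots,x_n,z)$ satisfies a differential equation on $[0,T]$ that does not depend on $\theta$. Only the $z$ component of its initial value depends on $\theta$. The equation is locally Lipschitz, because $k$ appears in it only if $j<n$. Gronwall's inequality, the Hölder continuity of $k$, and (19) yield
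$$
|\theta-\theta'|\le c'\,|z_\theta(0)-z_{\theta'}(0)|^\alpha .
$$
Hence $z_\theta(0)\mapsto\theta$ is a well-defined $\alpha$-Hölder map from a bounded subset of $\mathbb R^q$ onto the piece. Extending this map to a cube completes the proof. ∎

**Corollary 1.** *Assume (2), and let the parameters be essential on $\Theta$ with index $j$. Let $\alpha=1$ if $j<n$, and let $q\ge1$. A controller of order $q$ and class $\alpha$ that solves the tracking problem on $\Theta$ exists if and only if $\Theta$ is $(q,\alpha)$-coverable.*

*If $\Theta$ also has nonempty interior, then the minimal order of a locally Lipschitz controller is $p$. If, in addition, $j=n$, then the minimal order in class $\alpha$ is $\lceil\alpha p\rceil$ whenever $1/\alpha$ is an integer or $\alpha p$ is not.*

*Proof.* Combine Theorems 1 and 2 with Lemma 1. ∎

For the two formulas in Corollary 1, it is enough that the parameters be essential on one ball contained in $\Theta$.

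**Remark 3.** Consider $\dot x=u+\sum_{i=1}^p\sin(\theta_ix)$ with $\theta\in\mathbb R^p$. The reference $\sin t$ satisfies (E3) wherever the numbers $|\theta_i|$ are distinct. The minimal Lipschitz order is therefore $p$.

**Remark 4.** Consider the unmatched system $\dot x_1=x_2+\theta^{\rm T}\Phi(x_1)$, $\dot x_i=x_{i+1}$ for $i\ge2$, with $d=1$ and $\theta\in\mathbb R^p$. Suppose that $\Phi(0)=0$ and that the components of $\Phi$ are linearly independent. Take a periodic reference that vanishes near $t=0$ and sweeps an interval on which they remain independent.

Then (E1) and (E2) hold with $j=1$. If $(\partial u_\theta/\partial\theta)\,a\equiv0$, then $a^{\rm T}\Phi(y_{\rm d}(t))$ is a polynomial in $t$ that vanishes near zero, and so $a=0$. Thus (E3) holds. For this system, the tuning-functions controller [3] has minimal order among all locally Lipschitz controllers.

**Remark 5.** Condition (E1) cannot be omitted, since the plant state can store a parameter. Consider $\dot x_1=x_2-x_1+\theta$, $\dot x_2=u-x_2$, which satisfies (E2) and (E3) with $j=1$. The static law $u=x_2+\ddot y_{\rm d}+\dot y_{\rm d}-e$ gives $\ddot e+\dot e+e=0$ for every $\theta$.

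## V. Bicopter with Unknown Mass and Inertia

Before dynamic extension, the bicopter of [1] is described by
$$
\ddot r=\frac Fm\,b(\phi)-\bar g,\qquad J\ddot\phi=M, \tag{20}
$$
where $b(\phi)\triangleq[-\sin\phi\ \ \cos\phi]^{\rm T}$ and $\bar g\triangleq[0\ \ g]^{\rm T}$. Here $r\in\mathbb R^2$ is the position, $\phi\in\mathbb R$ is the roll angle, and the inputs are the thrust $F$ and the moment $M$. The mass $m$ and the inertia $J$ are known only to be positive. Integrators used for dynamic extension count toward the order of the controller.

Fix $\kappa\in(0,g/3)$ and $N\ge4$. We consider the references $r_{\rm d}$ that satisfy
$$
\ddot r_{{\rm d}2}+g\ge3\kappa, \tag{21}
$$
and we write $e\triangleq r-r_{\rm d}$. The system (20) is not of the form (1), (2), so it needs its own design. The design below uses a thrust-direction outer loop, as in [22], and an immersion-and-invariance estimate [23] of the mass.

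### A. Thrust

With $\tanh$ applied componentwise, define
$$
A\triangleq\ddot r_{\rm d}+\bar g-\kappa\tanh e-\kappa\tanh\dot e,\qquad
\phi_{\rm d}\triangleq-\arctan(A_1/A_2).
$$
Note that $A$ is bounded, $A_2\ge\kappa$, and $A=|A|\,b(\phi_{\rm d})$. Consider the thrust law
$$
F=\hat m|A|,\qquad \hat m\triangleq\exp\big(z_1-b(\phi)^{\rm T}\dot r\big),\qquad
\dot z_1=|A|-g\cos\phi+\dot\phi\,b'(\phi)^{\rm T}\dot r . \tag{22}
$$

### B. Moment

For a function of $(t,r,\dot r,\phi)$, let $\mathcal D$ denote its time derivative with $\ddot r$ replaced by $|A|b(\phi)-\bar g$. Computing $\mathcal D$ requires neither $m$ nor $J$. Define
$$
e_\phi\triangleq\phi-\phi_{\rm d},\qquad \Omega\triangleq\mathcal D\phi_{\rm d}-e_\phi,\qquad
e_\Omega\triangleq\dot\phi-\Omega,\qquad S\triangleq\mathcal D\Omega-e_\phi,
$$
and consider the moment law
$$
M=z_2S-e_\Omega,\qquad \dot z_2=-Se_\Omega . \tag{23}
$$

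### C. Convergence and minimality

**Theorem 3.** *Consider the bicopter (20) and the references that satisfy (21). For all $m,J>0$ and all initial states, the smooth second-order controller (22), (23) keeps all signals bounded, keeps $F>0$, and yields $e\to0$ and $\hat m\to m$. No locally Lipschitz controller of order less than two achieves boundedness and $e\to0$ for all $m,J>0$ and all such references.*

*Proof.* Let $\varrho\triangleq\hat m/m$. It follows from (20) and (22) that $\dot\varrho=|A|\varrho(1-\varrho)$, that is,
$$
\frac{\rm d}{{\rm d}t}(\varrho^{-1}-1)=-|A|(\varrho^{-1}-1).
$$
Since $|A|\ge\kappa$, the ratio $\varrho$ moves monotonically toward one, and $\varrho-1=O(\exp(-\kappa t))$. In particular, $\ddot r$ is bounded and $\dot r=O(1+t)$.

The attitude errors satisfy
$$
\dot e_\phi=-e_\phi+e_\Omega-\Delta_1,\qquad
J\dot e_\Omega=(z_2-J)S-Je_\phi-e_\Omega-J\Delta_2,
$$
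where
$$
\Delta_1\triangleq(\varrho-1)|A|\frac{\partial\phi_{\rm d}}{\partial\dot r}b(\phi),\qquad
\Delta_2\triangleq(\varrho-1)|A|\frac{\partial\Omega}{\partial\dot r}b(\phi).
$$
The derivative $\partial\phi_{\rm d}/\partial\dot r$ is bounded, and $\partial\Omega/\partial\dot r=O(1+|\dot r|)$. Hence $\Delta_1$ and $\Delta_2$ are bounded and square integrable.

Consider the function $V\triangleq\frac J2(e_\phi^2+e_\Omega^2)+\frac12(z_2-J)^2$. Then
$$
\dot V\le-\tfrac J2e_\phi^2-\tfrac12e_\Omega^2+\tfrac J2\Delta_1^2+\tfrac{J^2}2\Delta_2^2 .
$$
Thus $V$ is bounded, and no state escapes in finite time. Moreover, $e_\phi$ is square integrable and has a bounded derivative, so $e_\phi\to0$.

Next,
$$
\ddot e=-\kappa\tanh e-\kappa\tanh\dot e+\eta,\qquad \eta\triangleq|A|\big(\varrho\,b(\phi)-b(\phi_{\rm d})\big), \tag{24}
$$
where $\eta$ is square integrable and tends to zero. For each component $e_i$ of $e$, let $U_i\triangleq\frac12\dot e_i^2+\kappa\ln\cosh e_i$. Note that $a\tanh a\ge\frac34\min\{|a|,a^2\}$ for all real $a$. Once $|\eta|\le\kappa/2$, it follows that
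$$
\dot U_i\le-\frac\kappa4\min\{|\dot e_i|,\dot e_i^2\}+\frac{\eta_i^2}{2\kappa}.
$$
Hence $e$ and $\dot e$ are bounded, and so are all other signals. Barbalat's lemma gives $\dot e\to0$. The right-hand side of (24) is uniformly continuous, so the same lemma gives $\ddot e\to0$. Then (24) implies $e\to0$.

For the lower bound, take $r_{\rm d}=[\sin t\ \ 0]^{\rm T}$ and let $\phi_0\triangleq\arctan(g^{-1}\sin t)$. Every solution of (20) with $e\equiv0$ satisfies, for some integer $l$,
$$
\phi=\phi_0+l\pi,\qquad F=(-1)^lm\sqrt{g^2+\sin^2t},\qquad M=J\ddot\phi_0 .
$$
For each $l$, the plant state does not depend on $(m,J)$, and the input is an injective linear function of $(m,J)$. The proof of Theorem 2 therefore applies once its pieces are also sorted by $l$. It shows that $(0,\infty)^2$ is $(q,1)$-coverable, and Lemma 1 gives $q\ge2$. ∎

## VI. Conclusions

This paper showed that, under a sign condition, one integrator per unknown parameter suffices for exact global tracking of a pure-feedback system by a locally Lipschitz controller, however the parameters enter the smooth model. One more integrator makes the controller smooth. When the parameters are essential, the Lipschitz count is optimal, and a covering property of the parameter set determines the minimal order. For the bicopter with references satisfying (21), the minimal order is two.

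Three questions remain open. The first is whether the extra integrator of the smooth controller is ever necessary. The second is the exact order when (E1) or (E2) fails, in which case Theorem 1 gives only an upper bound. The third is how the minimal order changes if a convergence rate or robustness to noise is also required.
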